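# A Theory of Abstraction Discovery for MDPs: For Value Classes of Polynomial Entropy, Unknown Transitions Cost Only Polynomially More Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction that preserves optimal values can make a large Markov decision process (MDP) easy to solve, but an agent usually has to find it from experience. We determine how much experience this takes in the worst case, up to factors polynomial in the horizon, the inverse accuracy and the entropy of the candidate class. The setting is a finite discounted MDP with noisy rewards in $[-1,1]$, explored in episodes from a fixed start state.

Our characterization covers every finite class of hypotheses that constrain each state-action pair separately and convexly and that nearly determine the optimal value. It implies that learning with unknown transitions is, up to the same factors, no harder than learning the rewards of an MDP whose transitions are given. This holds for every class of candidate $Q^*$- or $a^*$-irrelevance abstractions, and for every class of candidate optimal value functions with values in $[-1/4,1/4]$. No Bellman completeness, coverage, low rank, closure property or simulator is assumed. The results bound experience, not computation.

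## 1 Introduction

State abstraction lets a decision maker treat many states as one. Li, Walsh and Littman [13] organized abstractions by what they preserve: the one-step model, the values of all policies, the optimal action values, an optimal action with its value, or an optimal action alone. They left open the *discovery* problem, in which the agent is not told which abstraction is valid.

Discovery is an instance of a broader problem. The agent has a class of candidate descriptions of the optimal values, one of which is correct, and it knows nothing else. This assumption is called *realizability*. It suffices for efficient learning with some classes [4] and fails with others [11, 23]. Three questions follow.

- For which classes does realizability suffice?
- When it fails, what is the obstruction?
- How much of the difficulty comes from not knowing the transitions?

The last question appears to be the crux. An agent that knows the transitions can compute the mean reward that a candidate predicts at every state-action pair, and test the candidate by regression. Without the transitions, the natural estimate of a squared Bellman error needs two successors of the same state, and in a large MDP no state may ever recur.

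We show that this difficulty costs only a polynomial factor in the worst case. Let $F$ be any class of candidates with values in $[-1/4,1/4]$, let rewards lie in $[-1,1]$, and let $H=1/(1-\gamma)$. Write $n(\varepsilon)$ for the number of episodes needed to learn an $\varepsilon$-optimal policy, and $n^P(\varepsilon)$ for the number needed when the transitions are given. Then

$$n^P(8\varepsilon)\;\le\;n(8\varepsilon)\;\le\;1+\mathrm{poly}(H,1/\varepsilon)\,\bigl(1+n^P(\varepsilon/5)\bigr)\ln\mathcal N ,$$

where $\mathcal N$ is a sup-norm covering number of $F$ (Theorem 3). For classes of $Q^*$- or $a^*$-irrelevance abstractions, the restriction on the range of values disappears.

Both complexities are governed by one obstruction: a single MDP in which many candidates promise more than is attainable, while every policy rarely encounters their errors. The proof rests on the weighted abstract MDP of [13], applied to the learner's own uncertainty.

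Section 2 gives notation and reviews earlier work. Section 3 proves the characterization. Section 4 applies it to soft abstractions, small abstractions from arbitrary classes, and policy classes of small capacity. Section 5 concludes.

## 2 Background & Prior Work

Fix finite sets $S$ and $A$, a start state $s_0$, and $\gamma\in(0,1)$. An MDP $M$ assigns to each pair $(s,a)$ a *row* $M(\cdot|s,a)$, which is a distribution over outcomes $o=(r,s')$. We write $R$ for the mean reward and $P$ for the transition function.

We take $r\in\{-1,1\}$. For statements about values this loses nothing, since a learner can replace any reward in $[-1,1]$ by a random sign with the same mean. One may also prescribe a set of permitted successors for each pair, for example to arrange the states in layers. All MDPs below then respect it.

Policies may be randomized and history dependent. Let $J_M(\pi)$ be the discounted value of $\pi$ at $s_0$, and let $J_M^*$ be the optimal value. The occupancy of $\pi$ is

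$$d_M^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$

For stationary $\pi$, it is the unique solution of the flow equations [18]

$$d(s',a')=\pi(a'|s')\Bigl[(1-\gamma)\mathbf 1\{s'=s_0\}+\gamma\sum_{s,a}d(s,a)P(s'|s,a)\Bigr].\tag{1}$$

For every policy and every $V:S\to\mathbb R$, telescoping gives

$$V(s_0)-J_M(\pi)=H\sum_{s,a}d_M^\pi(s,a)\bigl[V(s)-(R+\gamma PV)(s,a)\bigr].\tag{2}$$

An *episode* starts at $s_0$ and ends after each transition with probability $1-\gamma$. Its last transition $(s,a,o)$ therefore has law $d_M^\pi(s,a)M(o|s,a)$.

A learner plays $n$ episodes adaptively and outputs a policy $\hat\pi$. Its *risk* in $M$ is $\mathbb E[J_M^*-J_M(\hat\pi)]$. For a class of MDPs, $n(\varepsilon)$ is the least $n$ for which one learner has risk at most $\varepsilon$ throughout the class. We define $n^P(\varepsilon)$ in the same way for learners that are given $P$.

We use the squared Hellinger distance $h^2(p,q)=1-\sum_o\sqrt{p(o)q(o)}$. Recall that $h$ is a metric, that marginalization does not increase it, that $\mathrm{TV}\le\sqrt2\,h$, and that $2h^2\le\mathrm{KL}$.

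An abstraction $\phi$ partitions $S$ into blocks. Following [13], it is

- *model-irrelevant* if, for each action, the mean reward and the distribution of the next block are constant on blocks;
- *$Q^*$-irrelevant* if $Q^*(\cdot,a)$ is constant on blocks for each $a$;
- *$a^*$-irrelevant* if $V^*$ is constant on blocks and each block has a common optimal action.

Each of these conditions implies the next.

### 2.1 Previous Work

A known $Q^*$-irrelevance abstraction supports efficient learning under arbitrary dynamics [4]. An unknown one can require exponentially many episodes [11], and so can a linear $Q^*$ [23]. General positive results therefore add assumptions, some of which are listed in Table 1.

| Approach | Needed beyond realizability |
|---|---|
| Bellman rank, bilinear classes [5, 9] | Low-rank average Bellman errors |
| Squared-error optimism [10] | Bellman completeness and small Bellman eluder dimension |
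| Pairwise tournaments [24] | Strongly exploratory data |
| Learning with resets [16] | A simulator and coverability |
| TensorPlan [22] | A simulator, linear $V^*$, and few actions |

Table 1: Some sufficient conditions for learning from a value class.

The closest general theory is that of the decision-estimation coefficient (DEC) of Foster, Kakade, Qian and Rakhlin [7]. Our complexity measure is a variant of the DEC, and our lower bound follows their change-of-measure approach.

Their upper bounds pay either for estimating the whole model, whose entropy here grows with $|S|$, or for the DEC of mixtures of models. A mixture of MDPs is not an MDP. Later work [6, 14] pays only for a value class or a partition of the models, through modified or convexified coefficients. To our knowledge, none of these upper bounds had been matched by a lower bound for every value class. Our new step replaces the mixture by one ordinary MDP on the same states, after which the two bounds meet.

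Several ingredients are borrowed. The MDP induced by a memoryless policy on aggregated states goes back to Singh, Jaakkola and Jordan [20]. Policies that are optimal for their own weighting were studied in [3, 17, 21]. We use the information accounting of Russo and Van Roy [19], and pass from priors to the worst case as in [2]. Liu et al. [15] recently used distributions over candidate value tables for a related tabular problem with a hidden opponent.

## 3 A Theory of Discovery

### 3.1 Local Hypotheses

**Definition 1** *A* local hypothesis $\theta$ *assigns to each $(s,a)$ a nonempty closed convex set $K_\theta(s,a)$ of rows. It* admits *$M$ if every row of $M$ lies in the corresponding set. Its* promise *$v_\theta$ is the largest $J_M^*$ among the MDPs it admits. Its* width *is the difference between the largest and the smallest.*

Each of the three abstraction types above gives local hypotheses of width zero, once the abstract quantities are specified. For model-irrelevance, a row must have a given mean reward and given block probabilities. For $Q^*$-irrelevance, it must satisfy the Bellman equation of a given table. For $a^*$-irrelevance, it must satisfy a Bellman equation at the designated action and a Bellman inequality at the others. All these constraints are linear in the row.

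Let $\Theta$ be a finite set of local hypotheses. The learner knows only that some member admits the true MDP.

**Definition 2** *A* reference *is an MDP $M_0$ whose row at each $(s,a)$ lies in the convex hull of $\bigcup_\theta K_\theta(s,a)$. The* discrepancy *of $\theta$ from $M_0$ is*

$$\Delta_\theta(s,a)=\min_{q\in K_\theta(s,a)}h^2\bigl(M_0(\cdot|s,a),q\bigr).$$

*For a distribution $\nu$ on $\Theta$, the* exposure *achieved by $\pi$ is*

$$\mathrm{Ex}_\nu(\pi)=\mathbb E_{\theta\sim\nu}\sum_{s,a}d_{M_0}^\pi(s,a)\Delta_\theta(s,a).$$

*The* concealment *$W(\varepsilon)$ is the least $w\in[1,\infty]$ with the following property. For every reference $M_0$ and every $\nu$ supported on $\{\theta:v_\theta\ge J_{M_0}^*+\varepsilon\}$, some policy has $\mathrm{Ex}_\nu(\pi)\ge1/w$.*

This definition involves no learning. Given $M_0$ and $\nu$, maximizing exposure is an ordinary planning problem.

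### 3.2 Abstracting Away the Unknown Model

Suppose that $M$ is drawn from a distribution $\beta$. Regard $(M,s)$ as a ground state and $s$ as its abstract state. Every weighting of the ground states defines an abstract MDP on $S$, as in [13]. We want the weighting to be generated by the very policy that the abstract MDP recommends.

**Lemma 1** *Let $\beta$ be a finitely supported distribution on admitted MDPs, and let $b$ map references continuously into $\mathbb R^{S\times A}$. There are a stationary policy $\pi$ and a reference $M_0$ such that*

1. *$\mathbb E_{M\sim\beta}[d_M^\pi(s,a)M(o|s,a)]=d_{M_0}^\pi(s,a)M_0(o|s,a)$ for all $s,a,o$;*
2. *$\pi$ is optimal in $M_0$ after $b(M_0)$ is added to its mean rewards.*

**Proof** Put $\bar d^\pi=\mathbb E_\beta d_M^\pi$. Let $\mathcal C(\pi)$ be the set of references $M_0$ that satisfy

$$\mathbb E_\beta[d_M^\pi(s,a)M(o|s,a)]=\bar d^\pi(s,a)M_0(o|s,a)\quad\text{for all }s,a,o.\tag{3}$$

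Where $\bar d^\pi(s,a)>0$, this prescribes a convex combination of admitted rows. Elsewhere it prescribes nothing. So $\mathcal C(\pi)$ is nonempty and convex. The graph of $\mathcal C$ is closed, because $d_M^\pi$ is continuous in $\pi$.

Let $\mathcal G(M_0)$ be the set of stationary policies that, at every state, use only actions that are optimal for the modified rewards. This set is nonempty and convex. The graph of $\mathcal G$ is closed, because optimal action values are continuous in the rewards and transitions.

Stationary policies and references form compact convex sets. Kakutani's theorem gives a pair with $\pi\in\mathcal G(M_0)$ and $M_0\in\mathcal C(\pi)$. This proves the second claim.

Now average (1) over $\beta$ and substitute (3). This shows that $\bar d^\pi$ solves the flow equations of $\pi$ in $M_0$. By uniqueness, $\bar d^\pi=d_{M_0}^\pi$, and (3) becomes the first claim. □

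The MDP $M_0$ may describe other policies very badly. We will need it to describe only $\pi$.

### 3.3 Concealment Determines Sample Complexity

**Theorem 1** *Let $\Theta$ be a finite set of local hypotheses, and let $\varepsilon>0$ satisfy $W(\varepsilon)<\infty$. Then*

$$n(4\varepsilon)\le1+\frac{8H^2\,W(\varepsilon)\ln|\Theta|}{\varepsilon^2}.$$

**Proof** Write $W=W(\varepsilon)$ and $\lambda=4H^2W/\varepsilon$. Start with a finitely supported distribution $\beta$ on pairs $(\theta,M)$ in which $\theta$ admits $M$. Let $\nu$ be its marginal on $\theta$.

Apply Lemma 1 with the bonus $b=(\lambda/H)\,\mathbb E_\nu\Delta_\theta$, which is continuous in the reference. The resulting $\pi$ maximizes $J_{M_0}+\lambda\,\mathrm{Ex}_\nu$ over all policies.

*Step 1: the policy earns value or achieves exposure.* We claim that

$$J_{M_0}(\pi)+\lambda\,\mathrm{Ex}_\nu(\pi)\ge\mathbb E_\nu v_\theta-2\varepsilon.\tag{4}$$

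Let $p=\nu\{v_\theta\ge J_{M_0}^*+\varepsilon\}$. All values lie in $[-H,H]$, so $\mathbb E_\nu v_\theta\le J_{M_0}^*+\varepsilon+2Hp$.

If $p\le\varepsilon/(2H)$, then (4) follows by comparing $\pi$ with an optimal policy of $M_0$. Otherwise, apply Definition 2 to $\nu$ conditioned on this event. It gives a policy with $\mathrm{Ex}_\nu\ge p/W$. The objective of that policy is at least $-H+\lambda p/W\ge H$, and (4) follows again.

*Step 2: exposure is information about $\theta$.* Draw $(\theta,M)$ from $\beta$, run $\pi$ in $M$, and let $z=(s,a,o)$ be the last transition. By Lemma 1, the law of $z$ is $d\otimes M_0$, where $d=d_{M_0}^\pi$.

Write its conditional law given $\theta$ as $d_\theta\otimes M_\theta$. If $d_\theta(s,a)>0$, the row of $M_\theta$ at $(s,a)$ is a mixture of rows in $K_\theta(s,a)$. By convexity, it belongs to $K_\theta(s,a)$. At the other pairs, choose any row in that set. Then

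$$\begin{aligned}
\sum_{s,a}d(s,a)\Delta_\theta(s,a)&\le h^2(d\otimes M_0,\;d\otimes M_\theta)\\
&\le\bigl[h(d\otimes M_0,\;d_\theta\otimes M_\theta)+h(d_\theta,d)\bigr]^2\\
&\le4h^2(d\otimes M_0,\;d_\theta\otimes M_\theta)\\
&\le2\,\mathrm{KL}(d_\theta\otimes M_\theta\,\|\,d\otimes M_0).
\end{aligned}$$

Averaging over $\theta$ gives $\mathrm{Ex}_\nu(\pi)\le2I(\theta;z)$, where $I$ is mutual information. Lemma 1 also gives $J_{M_0}(\pi)=\mathbb E_\beta J_M(\pi)$. Since $J_M^*\le v_\theta$, inequality (4) yields

$$\mathbb E_\beta[J_M^*-J_M(\pi)]\le2\varepsilon+2\lambda I(\theta;z).\tag{5}$$

*Step 3: learning under a prior.* In episode $k$, use this construction with the posterior of $(\theta,M)$ given $z_1,\dots,z_{k-1}$. After $n$ episodes, output one of the $n$ policies uniformly at random.

By the chain rule, the expected information terms in (5) sum to at most $\ln|\Theta|$. The risk averaged over the prior is therefore at most $2\varepsilon+2\lambda\ln|\Theta|/n$. This is at most $3\varepsilon$ for $n=1+\lfloor2\lambda\ln|\Theta|/\varepsilon\rfloor$.

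*Step 4: removing the prior.* Suppose that corresponding rows of two MDPs are within $\eta$ in total variation. The transcripts of any learner can be coupled so that they differ with probability at most $nH\eta$. Each policy's two values differ by at most $2H^2\eta$. Hence the two risks differ by at most $(2n+4)H^2\eta$. Choose $\eta$ to make this at most $\varepsilon/2$, and take a finite $\eta$-net of the admitted MDPs.

The vectors of risks on this net form a convex set, because learners can be mixed. If none had all coordinates below $3.5\varepsilon$, a separating hyperplane would give a prior under which every learner has average risk at least $3.5\varepsilon$. This contradicts Step 3. So one learner has risk below $3.5\varepsilon$ on the net, and at most $4\varepsilon$ everywhere. □

The learner pays only for information about $\theta$. It never has to identify $M$.

For the converse we use the following lemma.

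**Lemma 2** *Let $M_0$ be an MDP, and let $M'$ be a random MDP with finite support and $J_{M'}^*\ge J_{M_0}^*+3\varepsilon/4$. Let $\Delta(s,a)$ be the squared Hellinger distance between their rows at $(s,a)$. Suppose that $\kappa>0$ and*

$$\mathbb E\sum_{s,a}d_{M_0}^\pi(s,a)\Delta(s,a)\le\kappa\le\frac{\varepsilon^2}{1024H^4}\quad\text{for every }\pi.$$

*Then every learner with $n\le1/(256H\kappa)$ episodes has average risk at least $\varepsilon/4$ in $M'$.*

**Proof** Run the learner in $M_0$, and draw $M'$ independently. Let $X$ be the sum of $\Delta$ over all steps played, and let $Y=\sum d_{M_0}^{\hat\pi}\Delta$. Then $\mathbb EX\le nH\kappa$ and $\mathbb EY\le\kappa$. By Markov's inequality, the event

$$E=\{X\le1/32,\;Y\le8\kappa\}$$

has probability at least $3/4$.

Fix $M'$, the learner's random seed and the episode lengths. Consider a hybrid process. It uses the rows of $M'$ while the running sum of $\Delta$, including the current step, is at most $1/32$. Afterwards it uses the rows of $M_0$.

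Along every path, the one-step affinities $\rho_t=1-h_t^2$ between the hybrid and the $M_0$ process satisfy $\prod_t\rho_t\ge31/32$. The affinity of the two transcript laws is the expectation of this product under the process with kernels $\sqrt{p_tq_t}/\rho_t$, where $p_t$ and $q_t$ are the two one-step laws. So the transcript laws have $h^2\le1/32$, and total variation at most $1/4$.

The hybrid and the $M'$ process give the same probability to each transcript in $E$. Hence $E$ has probability at least $1/2$ when the learner runs in $M'$.

Finally, replace $M_0$ by $M'$ one step at a time in the value of $\hat\pi$. Continuation values lie in $[-H,H]$, so

$$J_{M'}(\hat\pi)-J_{M_0}(\hat\pi)\le2H^2\sum d_{M_0}^{\hat\pi}\sqrt{2\Delta}\le2H^2\sqrt{2Y}.$$

On $E$, this is at most $\varepsilon/4$. The output then loses at least $\varepsilon/2$ in $M'$. □

**Theorem 2** *Let $0<\varepsilon\le1$. If every hypothesis in $\Theta$ has width at most $\varepsilon/4$, then*

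$$W(\varepsilon)\le256H\,n(\varepsilon/5)+1024H^4/\varepsilon^2.$$

**Proof** Call the right side $w$, and suppose that $W(\varepsilon)>w$. Then some $M_0$ and $\nu$ as in Definition 2 have exposure below $1/w$ for every policy.

Draw $\theta$ from $\nu$, and replace each row of $M_0$ by a nearest row in $K_\theta(s,a)$. The constraints on different rows are independent, so $\theta$ admits the resulting MDP $M'$. Its optimal value is at least $v_\theta-\varepsilon/4$. Lemma 2 with $\kappa=1/w$ contradicts the definition of $n(\varepsilon/5)$. □

### 3.4 The Price of Unknown Transitions

The next definition treats $Q^*$- and $a^*$-irrelevance together, along with arbitrary value classes.

**Definition 3** *A* candidate *is a partial function $f:S\times A\to[-1/4,1/4]$ that is defined on at least one action in each state. Let $V_f(s)$ be the largest defined value at $s$, attained at $\pi_f(s)$. An MDP* realizes *$f$ if $V^*=V_f$ and $Q^*=f$ wherever $f$ is defined.*

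A total function is a candidate for $Q^*$. A function defined on one action per state is a candidate for the pair $(V^*,\pi^*)$.

Two candidates are *$\alpha$-close* if they have the same domain and differ on it by at most $\alpha$. For a class $F$, let $\mathcal N(\alpha)$ be the least size of a subset that contains an $\alpha$-close neighbor of every member.

In a given MDP, put $Q_f=R+\gamma PV_f$, and define the Bellman error

$$e_f(s,a)=\begin{cases}|Q_f(s,a)-f(s,a)|&\text{if }f(s,a)\text{ is defined},\\ (Q_f(s,a)-V_f(s))_+&\text{otherwise}.\end{cases}$$

The MDP realizes $f$ exactly when $e_f\equiv0$.

Define $W_F(\varepsilon)$ as in Definition 2, with three changes. The reference is any MDP, the promise of $f$ is $V_f(s_0)$, and its discrepancy is $e_f^2$. The distribution $\nu$ has finite support in $F$. Below, $n$ and $n^P$ refer to the class of all MDPs that realize some member of $F$.

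**Theorem 3** *Let $F$ be any class of candidates, and let $0<\varepsilon\le1$.*

1. *$W_F(\varepsilon)\le256H\,n^P(\varepsilon/5)+1024H^4/\varepsilon^2$.*
2. *If $W_F(\varepsilon)\le w<\infty$ and $\alpha=\min\{\varepsilon/(2H),\,1/(4\sqrt w)\}$, then*

$$n(8\varepsilon)\le1+\frac{100H^2\,w\ln\mathcal N(\alpha)}{\varepsilon^2}.$$

*In particular, the right side of part 1 may be used as $w$ in part 2.*

**Proof** For part 1, suppose that the bound fails, and take $M_0$ and $\nu$ that witness this. We may make the rewards of $M_0$ independent of its successors. This changes neither its optimal value, nor its Bellman errors, nor the largest exposure.

For each $f$, construct $M_f$ with the same transitions $P_0$, independent rewards, and mean rewards

$$R_f=\begin{cases}f-\gamma P_0V_f&\text{where }f\text{ is defined},\\ \min\{R_0,\;V_f-\gamma P_0V_f\}&\text{elsewhere}.\end{cases}$$

Then $M_f$ realizes $f$, and $|R_f-R_0|=e_f$.

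Wherever the mean has changed, $|R_f|\le1/2$, so each sign has probability at least $1/4$. The inequality $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$ shows that the two rows have $h^2\le e_f^2$. All these MDPs share one transition function. Lemma 2 therefore applies to learners that are given it, and yields a contradiction as in Theorem 2.

For part 2, take an $\alpha$-net of $F$. For each $g$ in the net, let $K_g(s,a)$ consist of the rows with $e_g(s,a)\le2\alpha$. These sets are closed and convex, and the construction above shows that they are nonempty. An MDP that realizes $f$ is admitted by any $\alpha$-close $g$.

Every MDP admitted by $g$ has $Q_g\le V_g+2\alpha$. By (2),

$$v_g\le V_g(s_0)+2\alpha H\le V_g(s_0)+\varepsilon .$$

Next, $r+\gamma V_g(s')$ ranges over an interval of length at most $5/2$. In any reference we therefore have $e_g\le2\alpha+\frac52\sqrt{2\Delta_g}$, and so

$$e_g^2\le8\alpha^2+25\Delta_g\le\frac1{2w}+25\Delta_g .$$

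Now let $\nu$ be supported on hypotheses with $v_g\ge J_{M_0}^*+2\varepsilon$. They satisfy $V_g(s_0)\ge J_{M_0}^*+\varepsilon$. Some policy has average $e_g^2$ at least $1/w$, and hence exposure at least $1/(50w)$. Thus $W(2\varepsilon)\le50w$, and Theorem 1 finishes the proof. □

**Corollary 1** *Let $\Phi$ be any set of abstractions with at most $N$ blocks each. Consider all MDPs for which some member of $\Phi$ is $Q^*$-irrelevant. For $0<\varepsilon\le1$, put $w=H\,n^P(\varepsilon/(160H))+H^6/\varepsilon^2$. Then*

$$n(\varepsilon)=O\Bigl(\frac{H^4w}{\varepsilon^2}\bigl(\ln|\Phi|+N|A|\ln(2w)\bigr)\Bigr).$$

*The same holds for $a^*$-irrelevance.*

**Proof** The learner can divide all rewards by $4H$. This preserves irrelevance and brings $Q^*$ into $[-1/4,1/4]$. Let $F$ consist of the candidates of the appropriate type that are constant on the blocks of some $\phi\in\Phi$. Every MDP that realizes such a candidate belongs to the stated class. Also, $\mathcal N(\alpha)\le|\Phi|\,|A|^N\alpha^{-N|A|}$ for $\alpha\le1/4$. Apply Theorem 3 at accuracy $\varepsilon/(32H)$. □

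### 3.5 Summary

For classes of polynomial entropy, three statements are equivalent up to polynomial factors: the class is learnable, it is learnable with known transitions, and its concealment is small.

This compares worst cases over transition functions. Knowing one particular transition function may still help a great deal. For a general value class, the comparison also uses rewards that may be signed and somewhat larger than the values.

## 4 Case Studies

Theorem 3 turns an argument about one fully known MDP into a guarantee for learning from episodes. In the upper bounds below, we fix a reference and a distribution $\nu$ whose candidates promise at least $\varepsilon$ too much. We then bound from below the largest exposure, which we call $\kappa$.

Let $T$ be the least integer with $\gamma^T\le\varepsilon/(4H)$. For $|V|\le1/4$, the bracket in (2) has absolute value at most 2. The times $t\ge T$ therefore contribute at most $\varepsilon/2$ to (2).

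### 4.1 Soft Abstractions

In a soft abstraction, $V^*(s)$ is a known weighted combination of $D$ unknown abstract values. More generally, suppose that $V^*$ lies in a known linear space of dimension $D\ge1$.

TensorPlan [22] handles this case for a fixed number of actions, using a simulator that can return to visited states. We remove the simulator, at the price of a class of candidate policies. The product over actions in the proof is their idea.

**Theorem 4** *Suppose that $V^*$ lies in a known $D$-dimensional space, and that a known finite set $\Pi$ of deterministic stationary policies contains one that is optimal at every state. For $0<\varepsilon\le1$,*

$$n(\varepsilon)\le(2DH/\varepsilon)^{O(|A|)}\ln(2|\Pi|).$$

**Proof** After rescaling, let $F$ consist of the pairs $(V,\pi)$ with $V$ in the given space, $|V|\le1/4$ and $\pi\in\Pi$. The usual volume bound gives $\mathcal N(\alpha)\le|\Pi|(1+1/(2\alpha))^D$. It remains to bound $W_F$. Put

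$$\delta_f(s,a)=V_f(s)-Q_f(s,a),\qquad p_f(s)=\prod_a\delta_f(s,a)^2 .$$

Let $\sigma_f$ be a policy that minimizes $|\delta_f(s,a)|$ in each state. By (2), there is a time $t_f<T$ at which the state distribution $\mu_f$ of $\sigma_f$ satisfies $\mathbb E_{\mu_f}\min_a|\delta_f|\ge\varepsilon/(2H)$. Jensen's inequality gives

$$\mu_f(p_f)\ge(\varepsilon/2H)^{2|A|}.$$

Each $p_f(s)$ is a polynomial of degree at most $2|A|$ in the coordinates of $V_f$. So the functions $p_f$ span a space of dimension at most $L=(D+1)^{2|A|}$.

View the finitely many $\mu_f$ as functionals on this space. Choose among them a basis $\mu_1,\mu_2,\dots$ of their span with the largest absolute determinant, as in [1]. By Cramer's rule, each $\mu_f$ is a combination of this basis with coefficients in $[-1,1]$. Since $p_f\ge0$, we get $\mu_f(p_f)\le\sum_j\mu_j(p_f)$. Hence some $j$ satisfies

$$\mathbb E_{f\sim\nu}\,\mu_j(p_f)\ge(\varepsilon/2H)^{2|A|}/L .$$

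Keeping the factor of $\pi_f(s)$ in the product gives $p_f(s)\le4^{|A|-1}\sum_ae_f(s,a)^2$. Follow the policy that generates $\mu_j$ until its time $t_j$, and then act uniformly at random. That time has occupancy weight at least $\varepsilon/(4H^2)$. Therefore

$$\kappa\ge\frac{\varepsilon}{|A|H^2}\Bigl(\frac{\varepsilon}{4H(D+1)}\Bigr)^{2|A|}.$$

Theorem 3 gives the result. □

### 4.2 Small Abstractions from an Arbitrary Class

Discovery can require a number of episodes exponential in the number of blocks, as the search trees of [11] show. We now prove that, for every fixed number of blocks, it is polynomial whatever the candidates are. We also find the order of the exponent.

**Theorem 5** *Let $0<\varepsilon\le1$, and consider all MDPs for which some member of $\Phi$ is $a^*$-irrelevant.*

1. *If each member has at most $N$ blocks, then $n(\varepsilon)\le(2|A|H/\varepsilon)^{O(N^2)}\ln(2|\Phi|)$.*
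2. *Let $m\ge2$, $k=m^2$ and $H\ge4k$. There is a class with two actions, at most $3m$ blocks per member and $\ln|\Phi|=O(k\ln H)$, for which*

$$n^P(1/40)\ge\frac{(H/4k)^{k-1}}{768H}-O(H^3).$$

*Thus, at a small fixed accuracy, the worst-case exponent of $H$ has order $N^2$.*

**Proof of part 1** Rescale as in Corollary 1, so that each $V_f$ takes at most $N$ values. Put $\eta=\varepsilon/(4|A|H)$ and $\zeta=\eta/(4H)$.

Draw $f$ and $g$ independently from $\nu$, and let $G=V_f-V_g$. This function takes at most $N^2$ values, all at most $1/2$. Call a state *clean* if $e_f$ and $e_g$ are at most $\zeta$ for all its actions.

*A disagreement must grow.* Let $s$ be clean, with $G(s)>\eta$. Let $q$ be the probability that $G(s')>G(s)$ after action $\pi_f(s)$. Subtracting the Bellman relations of $f$ and $g$ gives

$$G(s)\le\gamma\bigl(G(s)+q/2\bigr)+2\zeta,$$

so $\gamma q\ge\eta/H$.

Let $u(s)$ be the expected discounted number of visits to unclean states, starting from $s$ and acting uniformly at random. Downward induction on the values of $G$ gives

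$$u(s)\ge\bigl(\eta/(|A|H)\bigr)^{N^2}\quad\text{whenever }G(s)>\eta .$$

Follow any policy that is independent of $f$ and $g$ until time $t$, and act uniformly afterwards. Its exposure is at most $\kappa$, so $\gamma^t\,\mathbb E\,u(s_t)\le2|A|H\kappa/\zeta^2$. Consequently

$$\gamma^t\Pr\bigl(G(s_t)>\eta\bigr)\le\xi:=\frac{2|A|H\kappa}{\zeta^2}\Bigl(\frac{|A|H}{\eta}\Bigr)^{N^2}.\tag{6}$$

*Candidates that agree keep their promise.* Put $\bar V=\mathbb E_\nu V_f$ and $\bar\pi(a|s)=\nu\{\pi_f(s)=a\}$. At every state,

$$\bar V(s)-\sum_a\bar\pi(a|s)(R_0+\gamma P_0\bar V)(s,a)\le\sum_a\mathbb E_f\bigl[e_f+\gamma P_0(V_f-\bar V)_+\bigr](s,a).$$

Also, $\mathbb E_f(V_f-\bar V)_+\le\eta+\frac12\Pr_{f,g}(G>\eta)$ pointwise.

Apply (6) and the exposure bound to the policy that follows $\bar\pi$ before time $t$ and acts uniformly at time $t$. The contribution of time $t$ to (2), for $\bar V$ and $\bar\pi$, is then at most $|A|(\sqrt{H\kappa}+\gamma^t\eta+\xi/2)$. Since $\bar V(s_0)-J_{M_0}(\bar\pi)\ge\varepsilon$, we obtain

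$$\varepsilon/4\le|A|\,T\bigl(\sqrt{H\kappa}+\xi/2\bigr).$$

As $T\le1+H\ln(4H/\varepsilon)$, this gives $1/\kappa\le(2|A|H/\varepsilon)^{O(N^2)}$. Apply Theorem 3. □

**Proof of part 2** The states are pairs $(j,\omega)$. Here $j\in\{0,\dots,k-1\}$ is a clock, and $\omega$ is a binary string of length at most $\ell$. The start state has $j=0$ and the empty string.

An action is appended to $\omega$ unless $|\omega|=\ell$. Independently, a clock $j<k-1$ advances with probability

$$p_j=(1-\gamma)(k+j)/\gamma\le4k/H .$$

Write $j=mx+y$ with $0\le x,y<m$, and put $c=1/(8k)$. Let $V_0(j,\omega)=-cy$, and give the reference the mean rewards $V_0-\gamma P_0V_0$. Every policy then has value zero.

For $\sigma\in\{0,1\}^\ell$, call a state *on path* if $\omega$ is a proper prefix of $\sigma$. The candidate for $\sigma$ is defined as follows.

- On path, it has value $V_0+c(k+j)=c(k+mx)$, and its action is the next bit of $\sigma$.
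- Off path, it has value $V_0$, and its action is 0.

Grouping states by value and action gives an abstraction with at most $3m$ blocks. Let $\Phi$ consist of these abstractions. Each candidate promises $ck=1/8$.

We have $\gamma(k+j+p_j)=k+j$. So the Bellman error vanishes except on path with $j=k-1$ or $|\omega|=\ell-1$. There it is at most 1.

Take $\sigma$ uniformly at random. Any policy is on path at time $t<\ell$ with probability $2^{-t}$, independently of the clock. Its exposure is therefore at most

$$\sum_t2^{-t}\binom t{k-1}(4k/H)^{k-1}+2^{1-\ell}=2(4k/H)^{k-1}+2^{1-\ell}.$$

A suitable $\ell=O(k\ln H)$ gives $W_F(1/8)\ge\frac13(H/4k)^{k-1}$. Part 1 of Theorem 3 completes the proof. □

### 4.3 Policy Classes of Small Capacity

For a class $F$ of candidates, let

$$C=\sup_M\sum_{s,a}\max_{f\in F}d_M^{\pi_f}(s,a).$$

On layered state spaces, this is a discounted form of the spanning capacity of Jia et al. [8]. For an agent that must compete with a policy class and has no candidate values, small capacity suffices with a simulator, but not with episodes alone [8, 12]. Realizable values close this gap.

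**Theorem 6** *For $0<\varepsilon\le1$, we have $W_F(\varepsilon)\le CH^2/\varepsilon^2$. Hence MDPs that realize a member of $F$ satisfy*

$$n(8\varepsilon)\le1+100\,CH^4\varepsilon^{-4}\ln\mathcal N\bigl(\varepsilon/(4H\sqrt C)\bigr).$$

**Proof** Let $d_f$ be the occupancy of $\pi_f$ in the reference. Drawing a candidate from $\nu$ and following its policy has occupancy $\bar d=\mathbb E_fd_f$. By (2) and the Cauchy–Schwarz inequality, with sums over the pairs where $\bar d>0$,

$$\frac\varepsilon H\le\mathbb E_f\sum d_fe_f\le\Bigl(\sum\frac{\mathbb E_fd_f^2}{\bar d}\Bigr)^{1/2}\Bigl(\mathbb E_f\sum\bar d\,e_f^2\Bigr)^{1/2}\le\sqrt{C\kappa}.$$

Apply Theorem 3. □

## 5 Conclusions

We have characterized the worst-case experience needed to learn from a class of candidate abstractions or optimal value functions, up to factors polynomial in the horizon, the inverse accuracy and the entropy. For value-preserving candidates, with rewards as in Section 3.4, every hard class is already hard on MDPs that share one known transition function.

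The results have several limits. The learner comes from a fixed point and a separation argument, and we give no efficient implementation. It outputs a good policy and need not identify a valid abstraction. The theory covers assumptions that constrain rows separately, so it does not capture the benefit of low rank or other restrictions that couple them. Finally, concealment can be difficult to evaluate. We have not determined it for linear $Q^*$ with two actions, although Theorem 3 reduces that question to one about known MDPs.
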